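# Random Deep Networks with Gradient Norm Equality Are Shallow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Initialization, normalization and shortcut connections are designed to keep the gradient norm constant through a deep network. We prove that, at random initialization, a network that achieves this computes a shallow function. Let $\Phi$ be the factor by which the network multiplies squared gradient norms. Its output can be reproduced to accuracy $\epsilon\sqrt\Phi$ at depth $O(\log(1/\epsilon))$, however many layers it has. For serial networks of normalized or homogeneous blocks, this holds at every width and depth under a second-moment isotropy condition. In the wide limit it holds for arbitrary architectures, including convolution, batch normalization and shared weights. Conversely, a random rectifier network with $L$ layers and centralized weights has exploding gradients, and approximating it at width $w$ requires depth $\Omega(L/\log w)$. The logarithmic bound is therefore optimal up to a $\log\log$ factor.

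## 1 Introduction

Very deep networks are trained with the help of techniques that prevent gradients from exploding or vanishing. Examples are the initializations of He et al. (2015) [2], Xiao et al. (2018) [3] and Zhang et al. (2019) [4], and the self-normalizing activation of Klambauer et al. (2017) [5]. Chen et al. (2020) [1] trace these techniques to one principle, gradient norm equality: each block should multiply the expected squared gradient norm by a factor close to 1. They attribute the additional stability of ResNet and DenseNet to a *shallow network trick*, by which a deep network accumulates errors as a shallow one would.

This raises the converse question: *can a random network preserve its gradient norm and still compute a function that needs its depth?*

There are three obstacles to an answer. A network with gradient norm equality does not contract errors, so contraction arguments do not apply. A plain network has no small residual branch in which to expand. Finally, when the depth exceeds the width, the distance between two trajectories does not concentrate, and mean-field theory is unavailable.

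We show that the answer is no. The results are summarized below.

**Every width and depth.** A serial network of independent isotropic blocks, normalized or homogeneous, can be evaluated to accuracy $\epsilon\sqrt\Phi$ in $O(\log(1/\epsilon))$ rounds, each of which runs all blocks in parallel (Theorem 4.1). The constant is absolute. For rectifier networks the result is an ordinary ReLU network, whose width is proportional to the original number of neurons.

**Every architecture.** In the wide limit, the same depth bound holds at polynomial size for any arrangement of Gaussian weights and Lipschitz channel-wise operations (Theorem 6.1). Only the end-to-end gradient norm enters.

**Sharpness.** Weight centralization makes gradients grow exponentially relative to the forward signal, and the resulting random networks need their depth up to a logarithmic factor (Theorem 5.2).

Table 1 lists the notation.

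**Table 1. Default notations.**

| Symbol | Meaning |
|---|---|
| $\lvert z\rvert$, $\hat z$ | Euclidean norm, and $z/\lvert z\rvert$ |
| $t(y,z)$ | $1-\langle\hat y,\hat z\rangle$ |
| $F=F_L\circ\dots\circ F_1$ | a serial network with widths $n_0,\dots,n_L\ge2$ |
| $\phi_l$, $\Phi$ | the gain of block $l$, and $\prod_l\phi_l$ |
| $\rho(s)$, $m_\gamma$ | leaky ReLU $\max(s,\gamma s)$ with $0\le\gamma\le1$, and $(1+\gamma^2)/2$ |
| $C,C_1,C_2$ | absolute constants, unless stated otherwise |

## 2 Related Work

### 2.1 Theorems on the Depth of Stable Networks

**Effective depth.** Veit et al. (2016) [6] observe that residual networks behave like ensembles of short paths. De & Smith (2020) [7] show that batch normalization biases residual blocks toward the identity. Philipp et al. (2018) [8] argue that avoiding gradient explosion leads to collapsing representations or diluted nonlinearity. That idea is the closest precursor of this paper. Martens et al. (2021) [9] and Li et al. (2022) [10] control the total nonlinearity by shaping the activation. To our knowledge, no earlier theorem turns a bound on the gradient norm into a shallow network of comparable size.

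**Kernels and polynomials.** Bietti & Bach (2021) [11] show that deep and shallow ReLU kernels have the same eigenvalue decay. Liang & Tran-Bach (2022) [12] describe compositional kernels by branching processes. These results concern kernels rather than a sampled network. Daniely et al. (2023) [13] approximate a sampled network by truncating Hermite expansions, with a degree that grows exponentially in the depth. Section 6 uses a graded version of their truncation, in which the degree does not depend on the depth.

**Finite width.** Hanin & Rolnick (2019) [14] show that typical ReLU networks have few linear regions along a line. This does not yield a small shallow network for high-dimensional inputs. Kogler et al. (2026) [15] prove limit theorems for the activation norm at fixed width and large depth.

**Lower bounds.** Telgarsky (2016) [16] separates depths by counting oscillations of specially constructed networks. Poole et al. (2016) [17] connect expressivity with chaos in mean-field theory. Theorem 5.2 combines these two ideas at finite width.

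### 2.2 Techniques that Parallelize the Network

**Fixed-point iteration.** Song et al. (2021) [18] evaluate feedforward computations by parallel iteration, and Shih et al. (2023) [19] use Picard iteration with a sliding window. Gonzalez et al. (2025) [20] obtain fast parallel evaluation for systems with a negative Lyapunov exponent. Our construction is also a Picard iteration. It keeps each iterate up to its first large disagreement with the previous one, a device familiar from speculative decoding [21]. The new ingredients are the tolerances and the potential function, which bound the number of rounds without contraction or concentration.

**Arithmetic circuits.** Valiant et al. (1983) [22] reduce the depth of any small circuit for a low-degree polynomial. We use their theorem in Section 6.

## 3 Gradient Gain and Nonlinearity

### 3.1 Expectant Isotropic Blocks

**Definition 3.1. (Expectant Isotropic Block)** A jointly measurable random map $F$ from the unit sphere of $\mathbb R^n$ to $\mathbb R^{n'}$ is *expectant isotropic* if
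$$E\langle F(x),F(x')\rangle=\kappa(\langle x,x'\rangle)$$
for a finite function $\kappa$, called its kernel. Its *gain* is
$$\phi=\sup_{x\ne x'}\frac{E|F(x)-F(x')|^2}{|x-x'|^2},$$
which we assume is positive and finite.

**Definition 3.2. (Admissible Network)** A serial network is *admissible* if its blocks are independent and expectant isotropic, and one of the following holds.

- **(N)** Every block is normalized: $|F_l(x)|=1$.
- **(H)** Every block is positively homogeneous on $\mathbb R^{n_{l-1}}$, and $E|F_l(x)|^2\le\phi_l$ for unit $x$.

A normalized block can be extended to the whole space as $b+H(z)$, where $b$ is its average over the sphere and $H(z)=|z|(F(\hat z)-b)$. Subtracting $b$ changes the kernel by a constant, so $H$ is expectant isotropic with the same gain. For unit $x$ and uniformly distributed $x'$,
$$E|H(x)|^2=\tfrac12E|F(x)-F(x')|^2\le\phi.$$
In both cases, therefore, a block is a constant plus a map of type (H).

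### 3.2 Nonlinearity of a Block

**Proposition 3.1.** Let $H$ be of type (H), with gain 1 and kernel $\kappa$. Then $H$ is continuously differentiable in mean square away from the origin. Denote its Jacobian by $J$. There is a concave nondecreasing function $\nu:[0,\infty)\to[0,1]$ with $\nu(0)=0$ such that:

(a) $E|H(z)-H(z')|^2\le|z-z'|^2$, and $E[J(y)^TJ(y)]=I-(1-\kappa(1))\hat y\hat y^T$.

(b) $\kappa(1)-\kappa(1-t)\le t\,(1-\nu(t)/64)$ for $0\le t\le2$.

(c) For all nonzero $y,z$ and all vectors $a,v$,
$$E\big|J(y)a+(J(z)-J(y))v\big|^2\le|a|^2+21\,\nu(t(y,z))\,(|a|^2+|v|^2).$$

(Proof: Appendix A.1)

The mean-square Jacobian equals the ordinary one whenever the latter exists almost surely. By (a), the gain of a block is $E|Jv|^2$ for a unit tangent vector $v$. It is the first spectrum-moment of [1], taken over tangent directions and measured in Euclidean rather than per-neuron norms.

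## 4 Analysis of Depth

### 4.1 Inspiration: Nonlinearity Is Paid for by Signal

Rescale every block to have gain 1, and follow two inputs through the network. Infinitesimal differences keep their mean square. By Proposition 3.1(b), a finite difference loses a fraction at least of order $\nu$ in each block. Once the values of $\nu$ add up to $C\log(1/\epsilon)$, the two trajectories should be indistinguishable at accuracy $\epsilon$.

By Proposition 3.1(c), the same $\nu$ controls the error of linearizing a block. A stretch of blocks with small total $\nu$ is nearly affine however long it is, and its nonlinear corrections can be computed in parallel. This suggests that only $O(\log(1/\epsilon))$ stretches matter. The difficulty is that their endpoints depend on the input and are not known in advance.

### 4.2 Main Theorem

**Definition 4.1. ($K$-Round Network)** A *$K$-round network* is a feedforward network with $K$ stages. Each stage evaluates all $L$ blocks once, in parallel, and then applies at most $C$ ReLU layers of width at most $C\sum_ln_l$. Arbitrary affine maps connect the layers. Evaluating a normalized block at $z$ means returning $|z|$ and $|z|F_l(\hat z)$, both zero when $z=0$.

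**Theorem 4.1. (Converse of the Shallow Network Trick)** Let $F$ be an admissible network of any depth and any widths. Let $\mu$ be any input distribution on the unit sphere, and let $0<\epsilon\le1/2$. There is a $K$-round network $G$, with parameters depending on the blocks and on $\mu$, such that
$$K\le C\log\frac1\epsilon\qquad\text{and}\qquad\Pr\Big(|G(x)-F(x)|>\epsilon\sqrt\Phi\Big)\le\epsilon.$$
The probability is over the blocks and an independent $x\sim\mu$. (Proof: Appendix A.3)

For $\Phi\ge1$, absolute accuracy $\delta\le1/2$ thus takes $O(\log(\Phi/\delta))$ rounds. Under gradient norm equality the number of rounds does not depend on $L$. If gradients grow polynomially in $L$, it is $O(\log(L/\delta))$. A number of rounds proportional to $L$ can be needed only if the gradient gain is exponentially large compared with the detail to be resolved.

### 4.3 Discussion of Prerequisites

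For a linear block $x\mapsto Wx$, expectant isotropy says that $E[W^TW]$ is a multiple of the identity. This is the expectant orthogonality of [1], and Definition 3.1 is its nonlinear counterpart. Only second moments are involved. Independence is required of the parameters of different blocks, and not of their Jacobians along a trajectory.

The following sufficient condition is easy to check. Call $W$ *right-invariant* if $WU$ has the law of $W$ for every orthogonal $U$. Gaussian and Haar orthogonal matrices are examples. Every block $Q(Wx)$ with $Q$ independent of $W$ then has a rotation-invariant kernel. The map $Q$ may contain biases, any activation, gates, dropout and further layers.

### 4.4 Components Library

Table 2 uses the following objects.

- $W$ is right-invariant, with $E[W^TW]=\beta^2I$.
- $\tilde F$ is a stack of independent blocks from the first row, and $\tilde\phi$ is the product of their gains.
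- $V$ is independent of $\tilde F$, with $EV=0$ and $E[V^TV]=\alpha^2I$.
- $P=I-\mathbf 1\mathbf 1^T/n$ and $\chi=m_\gamma\big/\big(m_\gamma-\frac{(1-\gamma)^2}{2\pi}\big)$.

**Table 2. Expectant isotropic blocks (Proof: Appendix A.2).**

| Block | Type | Gain $\phi$ | $E\lvert F(x)\rvert^2$ |
|---|---|---|---|
| Rectifier layer $\rho(Wx)$ | H | $\beta^2m_\gamma$ | $\phi$ |
| Residual block $x+V\tilde F(x)$ | H | $1+\alpha^2\tilde\phi$ | $\phi$ |
| Dense block $(x,\tilde F(x))$ | H | $1+\tilde\phi$ | $\phi$ |
| Centralized layer $P\rho(Wx)$, $W$ standard Gaussian $n\times n$ | H | $(n-1)m_\gamma$ | $\phi/\chi$ |
| Normalized block $Q(Wx)/\lvert Q(Wx)\rvert$ | N | assumed in $(0,\infty)$ | $1$ |

## 5 Serial Neural Networks

### 5.1 Construction of the Shallow Network

Divide the state after block $l$ by $\sqrt{\phi_1\cdots\phi_l}$. By Section 3.1, each block is now $F_l=b_l+H_l$, where $H_l$ satisfies the hypotheses of Proposition 3.1. The target accuracy becomes $\epsilon$. In case (H) we have $b_l=0$. In case (N), all true states at a given layer have the same norm.

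Fix a reference input $y$, with trajectory $y_l=F_l(y_{l-1})$. Let $A_l$ be the Jacobian of $H_l$ at $y_{l-1}$, with $A_l=0$ if $y_{l-1}=0$. Split each block as
$$F_l=\Lambda_l+R_l,\qquad\Lambda_l(z)=b_l+A_lz,\qquad R_l(z)=H_l(z)-A_lz.$$
Let $\mathcal M_l$ be the point $\{y_l\}$ in case (N), and the ray $\{sy_l:s\ge0\}$ in case (H). Then $F_l$ maps $\mathcal M_{l-1}$ into $\mathcal M_l$, and $R_l$ vanishes on $\mathcal M_{l-1}$ by homogeneity. Let $\pi_l$ be the nearest-point projection onto $\mathcal M_l$.

We compare vectors in a norm $\|v\|=\|Bv\|_1$, where $B$ has at most $Cn_l$ rows and $|v|\le\|v\|\le2|v|$. Such a matrix exists by Figiel et al. (1977) [23], and one ReLU layer computes this norm.

**Algorithm 1. Picard iteration with cuts.** The input is $x$, and the parameters are $K$ and $\eta>0$.

1. Set $x^0_0=x$, $x^0_l=\Lambda_l(x^0_{l-1})$ and $s_0=0$.
2. For $k=1,\dots,K$:
   - Compute $r_l=R_l(x^{k-1}_{l-1})$ for all $l$ in parallel.
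   - Set $\tilde x_0=x$ and $\tilde x_l=\Lambda_l(\tilde x_{l-1})+r_l$.
   - Set the tolerance $\tau^k_l=\frac18\|x^{k-1}_l-\pi_lx^{k-1}_l\|$ if $s_{k-1}\le l$, and $\tau^k_l=\frac12\tau^{k-1}_l$ otherwise.
   - Let $s_k$ be the first $l$ with $\|\tilde x_l-x^{k-1}_l\|>\tau^k_l$, or $\infty$ if there is none.
   - Set $x^k_l=\tilde x_l$ for $l\le s_k$, and $x^k_l=\Lambda_l(x^k_{l-1})$ for $l>s_k$.
3. Let $\hat\ell$ be the first $l$ with $\|x^K_l-\pi_lx^K_l\|\le4\eta$, or $L$ if there is none. Return $\Lambda_L\circ\dots\circ\Lambda_{\hat\ell+1}(x^K_{\hat\ell})$.

The maps $\Lambda_l$ do not depend on $x$, so each recursion in $l$ is a single affine layer. The cut at $s_k$ stops an inaccurate iterate from injecting much more nonlinearity than the true trajectory has.

### 5.2 Initialization Techniques and Shortcuts

**Corollary 5.1.** Let $F$ consist of independent blocks from the first three rows of Table 2, each with at most $b$ rectifier layers. Let $S$ be its total number of neurons, counting the inputs and outputs of the blocks. For every $\mu$ and $0<\epsilon\le1/2$, there is a ReLU network $G$ of depth $O(b\log(1/\epsilon))$ and width $O(S)$ such that
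$$\Pr\big(|G(x)-F(x)|^2>\epsilon^2E|F(x)|^2\big)\le\epsilon.$$

*Proof.* Table 2 and independence give $E|F(x)|^2=\Phi$. One parallel evaluation of the blocks is a ReLU network of depth $b$ and width $O(S)$. Apply Theorem 4.1. ∎

This covers fully connected networks with Kaiming or orthogonal initialization, layer-dependent slopes, the sPReLU of [1], pre-activation residual blocks at any scale, and dense connections.

For Kaiming initialization with ReLU, the angle between two outputs is of order $1/L$ at infinite width [24]. The choice $\epsilon=L^{-2}$ is well below this scale and costs depth $O(\log L)$.

### 5.3 Weight Centralization

Scaled weight standardization and second moment normalization [1] both subtract the mean from each row of the weights. This inserts $P$ after the preceding activation. By Table 2, the ratio of gradient gain to forward gain is then $\Phi/E|F(x)|^2=\chi^L$, whatever the scale of the weights. Yang et al. (2019) [25] found the analogous explosion for batch normalization. Such networks cannot be made shallow.

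**Theorem 5.2. (Lower Bound)** Fix $0<\gamma<1$. There are $c>0$ and $n_*$, depending only on $\gamma$, with the following property. Let $F$ consist of $L\ge1/c$ independent centralized layers of width $n\ge n_*$, and let $x$ be uniform on the sphere. Let $G$ be a ReLU network with $K$ hidden layers of width $w$, whose parameters may depend on $F$. If
$$\Pr\big(|G(x)-F(x)|>c|F(x)|\big)\le\tfrac18,$$
then $K\log(2w+1)\ge cL$. (Proof: Appendix A.4)

To compare this with Theorem 4.1, fix $n\ge n_*$. The ratio $|F(x)|/\sqrt\Phi$ is a product of $L$ independent, identically distributed factors with integrable logarithm. It therefore exceeds $e^{-C'L}$ with probability tending to one, for some $C'=C'(n,\gamma)$. Take $\epsilon=ce^{-C'L}$. Any ReLU network of width polynomial in $L$ that attains the accuracy of Theorem 4.1 must then have depth $\Omega\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)$.

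## 6 Hybrid Networks with Shared Weights

Convolution and batch normalization are not expectant isotropic. We treat them, together with arbitrary connection patterns, in the limit of many channels.

**Definition 6.1. (Wide Network)** Let $g_1,\dots,g_p\in\mathbb R^n$ be inputs and $g_{p+1},\dots,g_q\in\mathbb R^n$ be biases, all with independent standard Gaussian entries. Set
$$g_i=W_{w(i)}\,f_i(g_1,\dots,g_{i-1})\quad(q<i\le m),\qquad F=f_{m+1}(g_1,\dots,g_m).$$
The $f_i$ are Lipschitz functions applied to each of the $n$ channels. The matrices $W_w$ have independent $N(0,1/n)$ entries, and each may be used any number of times. The architecture is fixed as $n\to\infty$.

A vector represents one pixel of one example, and each tap of a convolution is a matrix used at all pixels. The definition includes zero padding, pooling, shortcuts, concatenation, recurrent weights, tanh and SeLU. It also includes batch normalization with a positive stabilizing constant.

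The channels of $(g_1,\dots,g_m)$ have a limiting Gaussian law (Appendix A.5). We assume that each $f_i$ is differentiable almost everywhere under this law. Let $J$ be the input-output Jacobian given by the chain rule, and let $\xi$ be an independent standard Gaussian vector. The almost sure limit
$$\Phi=\lim_{n\to\infty}\tfrac1n|J\xi|^2$$
exists. It is the wide-limit form of the spectrum-moment $\phi(JJ^T)$ of [1].

**Theorem 6.1.** For every wide network and $0<\epsilon\le1/2$, there are networks $G_n$ with activation $s\mapsto s^2$, with parameters depending on the weights and biases, such that almost surely
$$\lim_{n\to\infty}\tfrac1n|G_n-F|^2\le\epsilon^2\Phi.$$
They have at most $C\log(1/\epsilon)$ hidden layers and, for large $n$, at most $n^C$ neurons. (Proof: Appendix A.5)

The constant $C$ depends neither on the architecture nor on $\epsilon$. The Gaussian Poincaré inequality alone would give a polynomial approximation with $n^{O(1/\epsilon^2)}$ terms.

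## 7 Conclusion

For the random networks studied here, the depth needed to compute the output is at most logarithmic in the ratio of gradient gain to accuracy. Any technique that achieves gradient norm equality within these classes therefore makes the initial function shallow, whether or not it uses shortcuts.

The results concern random weights, and do not say that a trained network is shallow. The constant in Theorem 4.1 is large, so Algorithm 1 is not proposed as a practical speedup. Convolutions, and non-homogeneous activations without normalization, are covered only in the wide limit. Bounds for them that are uniform in width and depth remain open.

## Appendix A: Proofs

### A.1 Proof of Proposition 3.1

The function $\theta\mapsto\kappa(\cos\theta)$ is continuous and positive definite on the circle. By Herglotz's theorem, $\kappa=\sum_{m\ge0}p_mT_m$, where $p_m\ge0$ and the $T_m$ are the Chebyshev polynomials. For $t=1-\cos\theta$ with $0<\theta\le\pi$,
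$$\frac{1-T_m(1-t)}t=m^2-e_m,\qquad e_m=\sum_{i,j=1}^m\big(1-\cos((i-j)\theta)\big)\ge0.$$
The gain is $\sup_t(\kappa(1)-\kappa(1-t))/t$. Letting $t\to0$ shows that $\sum p_mm^2=1$. Define
$$\nu(t)=\sum_{m\ge2}p_mm^2\min(1,m^2t).$$

**Part (b).** Let $m\ge2$. If $m^2t\ge4$, then $e_m\ge m^2-2/t\ge m^2/2$. Otherwise $m\theta<\pi\sqrt2$, because $t\ge2\theta^2/\pi^2$. On $[0,\pi\sqrt2]$ we have $1-\cos s\ge s^2/16$. Since $\theta^2\ge2t$,
$$e_m\ge\frac{\theta^2}{16}\cdot\frac{m^2(m^2-1)}6\ge\frac{m^4t}{64}.$$
Summing against $p_m$ proves (b). The first claim of (a) follows, since with $t=t(z,z')$,
$$E|H(z)-H(z')|^2=\kappa(1)(|z|-|z'|)^2+2|z||z'|\big(\kappa(1)-\kappa(1-t)\big)\le|z-z'|^2.$$

**The Jacobian.** Put $c=\langle\hat y,\hat z\rangle=1-t$ and $q_m(c)=cT_m'(c)-T_m(c)$. Differentiation gives
$$\nabla_y\nabla_z^T\big(|y||z|T_m(c)\big)=T_m'(c)I-q_m(c)\,\hat y\hat z^T+T_m''(c)(\hat z-c\hat y)(\hat y-c\hat z)^T.\tag{1}$$
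On $[-1,1]$ we have $|T_m|\le1$, $|T_m'|\le m^2$ and $|T_m''|\le m^4/3$. Also
$$(1-c^2)|T_m''|=|cT_m'-m^2T_m|\le2m^2.$$
Hence the series for the first and mixed derivatives of $E\langle H(y),H(z)\rangle$ converge locally uniformly away from the origin. A random field whose covariance has continuous mixed derivatives is continuously differentiable in mean square, and those derivatives equal $E[J(y)^TJ(z)]$. We use a jointly measurable version of $J$.

For $m\le1$, (1) equals $m^2I-(m^2-1)\hat y\hat z^T$. For $m\ge2$, the bounds above and $q_m'=cT_m''$ show that it differs from this matrix, in operator norm, by at most
$$\min\big(6m^2+2,\ \tfrac43m^4t\big)\le7m^2\min(1,m^2t).$$
Therefore
$$E[J(y)^TJ(z)]=I-(1-\kappa(1))\,\hat y\hat z^T+\mathcal E,\qquad\|\mathcal E\|_{\rm op}\le7\nu(t).$$
Taking $z=y$ completes (a).

**Part (c).** Expanding the square,
$$E|J(y)(a-v)+J(z)v|^2=|a|^2-(1-\kappa(1))\big(\langle\hat y,a-v\rangle+\langle\hat z,v\rangle\big)^2+2(a-v)^T\mathcal Ev.$$
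Now use $\kappa(1)\le1$ and $|a-v||v|\le\frac32(|a|^2+|v|^2)$. ∎

### A.2 Proof of Table 2

Right-invariance gives rotation-invariant kernels for rows 1, 4 and 5, and for $\tilde F$. The differentiability argument of Appendix A.1 does not use $\kappa(1)\le\phi$, so the gain always equals $E|Jv|^2$ for a unit tangent vector $v$.

Averaging over $W$ and $-W$ gives, for $x\neq0$ and any $v$,
$$E|\rho(Wx)|^2=m_\gamma\beta^2|x|^2,\qquad E|\rho'(Wx)\odot Wv|^2=m_\gamma\beta^2|v|^2.$$
This proves row 1. A layer whose output vanishes is almost surely locally constant. Conditioning layer by layer thus shows that $\tilde F$ has gain and second moment $\tilde\phi$.

If $\tilde\kappa$ is the kernel of $\tilde F$, then rows 2 and 3 have kernels $c+\alpha^2\tilde\kappa(c)$ and $c+\tilde\kappa(c)$. Their entries follow.

In row 4, let $v\perp x$ be unit vectors. The coordinates of $\rho'(Wx)\odot Wv$ are independent and centered, with variance $m_\gamma$. Those of $\rho(Wx)$ are independent and identically distributed, with variance $m_\gamma/\chi$. After applying $P$, the expected squared norm is $n-1$ times the variance in each case. ∎

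### A.3 Proof of Theorem 4.1

We use the rescaling of Section 5.1 and set $\eta=\epsilon^2/100$. In Steps 1 to 4, the inputs $x$ and $y$ are fixed. Let $x_l$ be the true trajectory of $x$, and let $E_{l-1}$ denote expectation given the first $l-1$ blocks. Define
$$d_l(z)=|z-\pi_lz|,\qquad D_l=d_l(x_l),\qquad\psi_l=|x_l||y_l|-\langle x_l,y_l\rangle.$$
The function $d_l$ is 1-Lipschitz. Let $\nu_l$ be the function $\nu$ of block $l$ evaluated at $t(x_{l-1},y_{l-1})$, with $\nu_l=1$ if either vector is zero. Put $N_l=\nu_1+\dots+\nu_l$. When $x_l,y_l\ne0$, the point $|x_l|\hat y_l$ lies in $\mathcal M_l$, so
$$D_l^2\le2|x_l|^2\,t(x_l,y_l)=2\psi_l|x_l|/|y_l|.\tag{2}$$

**Step 1: One block.** We claim that
$$E_{l-1}D_l^2\le D_{l-1}^2,\qquad E_{l-1}\psi_l\le e^{-\nu_l/64}\psi_{l-1}.\tag{3}$$
The first bound follows from Proposition 3.1(a), because $F_l(\pi_{l-1}x_{l-1})\in\mathcal M_l$. For the second, Proposition 3.1(b) reduces the claim to
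$$E_{l-1}\psi_l\le|x_{l-1}||y_{l-1}|\big(\kappa(1)-\kappa(\langle\hat x_{l-1},\hat y_{l-1}\rangle)\big),$$
where $\kappa$ is the kernel of $H_l$. In case (N) this is an equality, since $\psi_l=\frac12|x_l-y_l|^2$. In case (H) it follows from the Cauchy–Schwarz inequality applied to $|x_l||y_l|$. If $x_{l-1}$ or $y_{l-1}$ is zero, then $\psi_l=0$.

Next, let $a,z,z'$ be determined by the first $l-1$ blocks, with $z,z'$ in the closed ball of radius $D_{l-1}$ around $x_{l-1}$. We claim that
$$E_{l-1}|A_la+R_l(z)-R_l(z')|^2\le|a|^2+200\,\nu_l\big(|a|^2+|z-z'|^2\big).\tag{4}$$
If $x_{l-1}$ or $y_{l-1}$ is zero, this is immediate from Proposition 3.1(a). Otherwise put $t=t(x_{l-1},y_{l-1})$. By (2), every nonzero $u$ in the ball satisfies
$$|\hat u-\hat x_{l-1}|\le2D_{l-1}/|x_{l-1}|\le2\sqrt{2t}.$$
Hence $t(u,y_{l-1})\le9t$, and concavity gives $\nu(t(u,y_{l-1}))\le9\nu_l$. Write $R_l(z)-R_l(z')$ as the average of $(J(u)-A_l)(z-z')$ over the segment from $z'$ to $z$. Jensen's inequality and Proposition 3.1(c) give (4).

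**Step 2: Iterates above the last cut are near the truth.** For the analysis, run the loop of Algorithm 1 for all $k\ge1$. The vector $x^k_l$ and the event $\{s_k\le l\}$ depend only on the first $l$ blocks. Put
$$\Delta^k_l=x^k_l-x^{k-1}_l,\qquad j(l)=\max\{k:s_k\le l\}.$$

For each $l$, the index $j(l)$ is finite and $x^k_l=x_l$ for all large $k$. This holds for $l=0$, where $j(0)=0$. If it holds for $l-1$, then for large $k$,
$$x^k_l=\Lambda_l(x_{l-1})+R_l(x_{l-1})=x_l.$$
Thus $\Delta^k_l=0$ for large $k$, and these iterates are not cut at $l$.

If $i$ is the largest index below $k$ with $s_i\le l$, the definition of the tolerances gives
$$2^{-(k-i)-2}d_l(x^i_l)\le\tau^k_l\le2^{-(k-i)-1}d_l(x^i_l).\tag{5}$$
Let $j=j(l)$. For $k>j$ we have $|\Delta^k_l|\le\tau^k_l$, so $\sum_{k>j}|\Delta^k_l|\le\frac12d_l(x^j_l)$. Since $d_l$ is 1-Lipschitz,
$$\tfrac12d_l(x^j_l)\le D_l\le\tfrac32d_l(x^j_l),\qquad|x^k_l-x_l|\le D_l\quad\text{for all }k\ge j.\tag{6}$$

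**Step 3: A potential.** Define
$$V_l(j)=2^j\Big(\frac{D_l^2}{400}+\sum_{k>j}8^{k-j}|\Delta^k_l|^2\Big).$$
Let $j=j(l-1)$. At layer $l$, iterate $j$ receives no nonlinear term, and every later iterate receives one. Hence
$$\Delta^{j+1}_l=A_l\Delta^{j+1}_{l-1}+R_l(x^j_{l-1})-R_l(\pi_{l-1}x_{l-1}),$$
$$\Delta^k_l=A_l\Delta^k_{l-1}+R_l(x^{k-1}_{l-1})-R_l(x^{k-2}_{l-1})\qquad(k\ge j+2).$$
The subtracted term in the first line is zero. By (6), inequality (4) applies to both lines, and $|x^j_{l-1}-\pi_{l-1}x_{l-1}|\le2D_{l-1}$. Summing with the weights $8^{k-j}$ and using (3) gives
$$E_{l-1}V_l(j(l-1))\le(1+C_1\nu_l)\,V_{l-1}(j(l-1)).\tag{7}$$

New cuts do not increase the potential:
$$V_l(j(l))\le V_l(j(l-1)).\tag{8}$$
To see this, suppose that $j'=j(l)>j=j(l-1)$, so that $s_{j'}=l$. Let $i$ be the largest index below $j'$ with $s_i\le l$. Then $i\ge j$. Since $2|\Delta^{j'}_l|>\tau^{j'}_l$, (5) gives
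$$d_l(x^i_l)\le2^{j'-i+3}|\Delta^{j'}_l|.$$
The iterates strictly between $i$ and $j'$ respect their tolerances, so $d_l(x^{j'}_l)\le\frac32d_l(x^i_l)+|\Delta^{j'}_l|$. With (6), this yields $D_l\le20\cdot2^{j'-j}|\Delta^{j'}_l|$. Therefore
$$2^{j'}D_l^2/400\le2^j8^{j'-j}|\Delta^{j'}_l|^2.$$
So the first term of $V_l(j')$ is at most the term $k=j'$ of $V_l(j)$. Each term with $k>j'$ has smaller weight in $V_l(j')$ than in $V_l(j)$. This proves (8).

**Step 4: Accuracy.** Put $U_0=V_0(0)$ and $U_l=V_l(j(l-1))$. By (3), (7) and (8), the processes
$$U_le^{-C_1N_l}\qquad\text{and}\qquad\psi_le^{N_l/64}$$
are nonnegative supermartingales. In case (H), so is $|x_l|^2$. Their initial values sum to at most 4. By the maximal inequality, they all stay below $\eta^{-2}$, except on an event of probability at most $4\eta^2$.

Let $\mathcal Y$ be the whole probability space in case (N), and the event $\{\min_l|y_l|\ge\eta\}$ in case (H). Suppose that $\mathcal Y$ occurs and that the supermartingales stay below $\eta^{-2}$. Let $\ell^*$ be the first $l$ with $D_l\le\eta$, or $L$ if there is none.

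For $l<\ell^*$, (2) gives $\psi_l\ge\eta^4/2$, and hence $N_l\le64\log(2\eta^{-6})$. Since $N$ increases by at most 1 per layer,
$$U_l\le\eta^{-C_2}\qquad\text{for all }l\le\ell^*.$$
For $l<\ell^*$, (8) then gives $2^{j(l)}\le400\,\eta^{-C_2-2}$. Take $K=\lceil C\log(1/\eta)\rceil$ with $C$ large. For $1\le l\le\ell^*$ we have $j(l-1)\le K$, so $|\Delta^k_l|^2\le2^{-k}U_l$ for all $k>K$. It follows that
$$|x^K_l-x_l|\le\sum_{k>K}2^{-k/2}\eta^{-C_2/2}\le\eta\qquad(l\le\ell^*).$$
In particular, $\hat\ell\le\ell^*$ and
$$|x^K_{\hat\ell}-x_{\hat\ell}|\le\eta.\tag{9}$$

Now $\hat\ell$ is a stopping time, and (9) is an event determined by the first $\hat\ell$ blocks. Condition on those blocks and assume only (9). If $\hat\ell=L$, the error is at most $\eta$.

Otherwise the point $u=\pi_{\hat\ell}x^K_{\hat\ell}$ is within $4\eta$ of $x^K_{\hat\ell}$ and within $5\eta$ of $x_{\hat\ell}$. The true and affine continuations of $u$ coincide. By Proposition 3.1(a), neither continuation increases mean-square distances. The conditional root-mean-square error of the output is thus at most $9\eta$.

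Writing $G_y$ for the output of Algorithm 1, we conclude that
$$\Pr\big(\mathcal Y\text{ and }|G_y(x)-x_L|>\epsilon\big)\le4\eta^2+81\eta^2/\epsilon^2\le\epsilon^2/100.\tag{10}$$

**Step 5: Choice of the reference.** In case (N), any $y$ will do.

In case (H), draw $M=\lceil3/\epsilon\rceil$ independent references from $\mu$. Select one that maximizes $m(y)=\min_l|y_l|$. Use $G_y$ if this maximum is at least $\eta$, and the zero map otherwise. The selection does not depend on $x$. An error larger than $\epsilon$ requires one of three events.

- The event in (10) occurs for some reference. This has probability at most $M\epsilon^2/100\le\epsilon/25$.
- $m(x)$ exceeds $m(y)$ for every reference. By exchangeability, this has probability at most $1/(M+1)\le\epsilon/3$.
- $m(x)<\eta$ and $|x_L|>\epsilon$. Since $|x_l|^2$ is a supermartingale, this has probability at most $\eta^2/\epsilon^2$.

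The total is less than $\epsilon/2$. By Fubini's theorem, the $M$ references can be fixed.

**Step 6: Realization as a network.** The projection $\pi_l$ is either constant or equal to $z\mapsto\mathrm{ReLU}(\langle z,\hat y_l\rangle)\hat y_l$. The condition $l\le s_k$ is equivalent to $h=0$, where
$$h=\sum_{l'<l}\mathrm{ReLU}\big(\|\tilde x_{l'}-x^{k-1}_{l'}\|-\tau^k_{l'}\big)\ge0.$$
The whole iterate $x^k$ is an affine function of $x$ and the vectors $\mathbf 1[l\le s_k]\,r_l$. The tolerances and the final cut are computed in the same way. Each round therefore uses a bounded number of ReLU layers and layers of gates $(v,h)\mapsto v\,\mathbf 1[h=0]$ with $h\ge0$, all of width $O(\sum_ln_l)$.

For fixed $v$ and $h$, the gate equals
$$\mathrm{ReLU}(v-\lambda h)-\mathrm{ReLU}(-v-\lambda h)$$
for all large $\lambda$. There are finitely many gates, so some $\lambda$ makes them all exact with probability at least $1-\epsilon/2$. Undoing the rescaling completes the proof. ∎

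### A.4 Proof of Theorem 5.2

Constants in this proof may depend on $\gamma$.

**Step 1: Negative moments.** Consider two unit inputs to one layer, at angle $\theta$ with $\sigma=\sin\theta>0$. Their pre-activations are $h$ and $h'=h\cos\theta+\sigma g$, where $h$ and $g$ are independent standard Gaussian vectors. Let $u=P\rho(h)$ and $u'=P\rho(h')$, and let $\sigma'$ be the sine of the angle between them.

By the Cauchy–Binet formula,
$$n|u|^2|u'|^2\sigma'^2=\sum_{i<j<k}d_{ijk}^2,$$
where the $d_{ijk}$ are the $3\times3$ minors of the matrix with columns $\mathbf 1,\rho(h),\rho(h')$. Let $Y$ be the average of the numbers $d_{ijk}^2/\sigma^2$. For $n\ge3$,
$$\sigma/\sigma'\le6\,(|u||u'|/n)\,Y^{-1/2}.$$
As a function of $g_1$, the quantity $d_{123}/\sigma$ is monotone, with slope at least $\gamma^2|h_2-h_3|$ in absolute value. Hence $E|d_{123}/\sigma|^{-1/2}\le C$, and convexity gives $EY^{-1/4}\le C$. In particular, $u$ and $u'$ are almost surely linearly independent. By Cauchy–Schwarz,
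$$E(\sigma/\sigma')^{1/4}\le C\qquad\text{uniformly in }n\ge3\text{ and }\theta.\tag{11}$$

**Step 2: Nearby inputs separate.** Let $n\to\infty$ and $\sigma\to0$ along any sequence.

If $\theta\to0$, then $(\rho(h_1')-\rho(h_1))/\sigma\to\rho'(h_1)g_1$ in $L^4$. The limit is centered, has variance $m_\gamma$, and is uncorrelated with $\rho(h_1)$. The weak law of large numbers gives $\sigma'/\sigma\to\sqrt\chi>1$ in probability.

If $\theta\to\pi$, then $\sigma'$ tends in probability to a positive constant, because $1$, $\rho(s)$ and $\rho(-s)$ are linearly independent functions.

By (11), the variables $(\sigma/\sigma')^{1/8}$ are uniformly integrable. So there are $\alpha<1$, $n_*$ and $\sigma_*>0$ such that $E(\sigma/\sigma')^{1/8}\le\alpha$ whenever $n\ge n_*$ and $\sigma\le\sigma_*$. Using (11) for $\sigma>\sigma_*$, we obtain for all angles
$$E\,\sigma'^{-1/8}\le\alpha\,\sigma^{-1/8}+C.$$

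Start from the acute angle $\theta_0$ with $\sin\theta_0=\alpha^{8L}$, and iterate over the layers. The final sine $\sigma_L$ satisfies $E\sigma_L^{-1/8}\le1+C/(1-\alpha)$. Thus, for some $c_1>0$, the two outputs form an angle of at least $c_1$ with probability at least $3/4$.

**Step 3: Counting sign changes.** Choose a uniformly random great circle and a uniformly random pair $x,x'$ on it at angle $\theta_0$. Each of the two points is uniform on the sphere. Suppose that $c\le c_1/10$. With probability at least $3/4-2/8=1/2$, the vectors $G(x)$ and $G(x')$ are nonzero and form an angle of at least $c_1/2$. For an independent Gaussian vector $v$, the numbers $\langle v,G(x)\rangle$ and $\langle v,G(x')\rangle$ therefore have different signs with probability at least $c_1/(4\pi)$.

On a circle, an affine function either vanishes identically or has at most two zeros. Induction over the layers splits the circle into at most $(2w+1)^K$ arcs on which $G$ is affine. It thus splits into at most $3(2w+1)^K$ arcs on whose interiors $\langle v,G\rangle$ has constant sign. A sign change requires an endpoint between $x$ and $x'$. Hence
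$$\frac{c_1}{4\pi}\le3(2w+1)^K\,\frac{\theta_0}{2\pi}.$$
Since $\theta_0\le2\alpha^{8L}$, the theorem follows for small enough $c$. ∎

### A.5 Proof of Theorem 6.1

We use two published results.

*Master theorem* ([26], Theorem 5.4). Consider a network as in Definition 6.1, allowing any measurable, polynomially bounded $f_i$. For every such function $f$, the average of $f(g_1,\dots,g_m)$ over the channels converges almost surely to $Ef(Z)$. Here $Z$ is a centered Gaussian vector. Its first $q$ coordinates are independent standard Gaussians, independent of the others, and
$$EZ_iZ_{i'}=\mathbf 1[w(i)=w(i')]\,Ef_i(Z)f_{i'}(Z)\qquad(i,i'>q).\tag{12}$$

*Depth reduction* ([22]; see also [27], Chapter 2). Suppose a polynomial of degree at most $D\ge2$ has an arithmetic circuit of size $s$. Then it has a circuit of size $(sD)^{O(1)}$ and depth $O(\log D)$, in which linear combinations have unbounded fan-in and products have bounded fan-in.

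**Step 1: The gradient recursion.** Adjoin tangent vectors to the network. They equal the components of $\xi$ at the inputs and zero at the biases, and
$$\dot g_i=W_{w(i)}\big(\nabla f_i(g)\cdot\dot g\big)\qquad(i>q).$$
Set $\nabla f_i=0$ where $f_i$ is not differentiable. By the master theorem and induction, their limit $\dot Z$ is independent of $Z$. Its covariance $\dot\Sigma$ is the identity on the inputs and zero on the biases, and
$$\dot\Sigma_{ii'}=\mathbf 1[w(i)=w(i')]\,E\big[\nabla f_i(Z)^T\dot\Sigma\,\nabla f_{i'}(Z)\big]\qquad(i,i'>q).\tag{13}$$
Moreover, $\Phi=E[\nabla f_{m+1}^T\dot\Sigma\,\nabla f_{m+1}]$.

**Step 2: Grading the Gaussian limit.** We construct independent centered Gaussian vectors $Z^{[0]},Z^{[1]},\dots$, with covariances $\Sigma^{[j]}$, whose sum has the law of $Z$. We proceed one coordinate at a time. A bias coordinate lies entirely in grade 0, and an input coordinate lies entirely in grade 1.

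Suppose the coordinates below $i$ have been constructed. Expand $f_i(\sum_rZ^{[r]})$ in products of Hermite polynomials, of degree $d_r$ in $Z^{[r]}$. Let $f_i^{[j]}$ be the sum of the terms with $\sum_rr\,d_r=j$. Define the new coordinate by
$$\Sigma^{[j]}_{ii'}=\mathbf 1[w(i)=w(i')]\,Ef_i^{[j]}f_{i'}^{[j]}\qquad(q<i'\le i),$$
with zero covariance against the first $q$ coordinates. These matrices consist of Gram blocks, so they are positive semidefinite. Adding Gaussian coordinates does not change earlier Hermite expansions. Terms of different grades are orthogonal, so $\sum_j\Sigma^{[j]}$ satisfies (12), as required.

The Gaussian Dirichlet form in the variable $Z^{[r]}$ is $E[\nabla f_i^T\Sigma^{[r]}\nabla f_{i'}]$, and it weights each Hermite term by $d_r$. Multiplying by $r$ and summing gives
$$\sum_jj\,Ef_i^{[j]}f_{i'}^{[j]}=E\Big[\nabla f_i^T\Big(\sum_rr\,\Sigma^{[r]}\Big)\nabla f_{i'}\Big].$$
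By induction, $\sum_rr\Sigma^{[r]}$ is finite and satisfies (13) with the same initial values. It therefore equals $\dot\Sigma$. For the output, this gives $\sum_jj\,E(f_{m+1}^{[j]})^2=\Phi$. With $D=\lceil\epsilon^{-2}\rceil$,
$$\sum_{j>D}E\big(f_{m+1}^{[j]}\big)^2\le\epsilon^2\Phi.\tag{14}$$

**Step 3: The truncated network.** The function $f_i^{[j]}$ is a polynomial in the coordinates below $i$ of $Z^{[1]},\dots,Z^{[j]}$. Its weighted degree is at most $j$, where $Z^{[r]}$ has weight $r$. Its coefficients are Gaussian integrals of translates of $f_i$ against fixed polynomials, so they are Lipschitz functions of $Z^{[0]}$.

For $0\le j\le D$, define vectors using the original weights:
$$g_i^{[j]}=W_{w(i)}\,f_i^{[j]}\big(g^{[0]},\dots,g^{[j]}\big)\qquad(i>q).$$
Start from $g_i^{[1]}=g_i$ for inputs and $g_i^{[0]}=g_i$ for biases, with all other initial vectors zero. Put
$$G_n=\sum_{j\le D}f_{m+1}^{[j]}\big(g^{[0]},\dots,g^{[j]}\big).$$

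Apply the master theorem to the original and truncated networks together. Orthogonality of the grades gives
$$Ef_if_{i'}^{[j]}=Ef_i^{[j]}f_{i'}^{[j]},\qquad Ef_i^{[j]}f_{i'}^{[j']}=0\quad(j\ne j').$$
By induction on $i$, the joint limit of $(g_i,g_i^{[0]},\dots,g_i^{[D]})_i$ is therefore $(Z_i,Z_i^{[0]},\dots,Z_i^{[D]})_i$. It follows that $\frac1n|G_n-F|^2$ converges almost surely to the left side of (14).

**Step 4: Reducing the depth.** The vectors of grade 0 do not depend on the inputs. By induction, $g_i^{[j]}$ is a polynomial of degree at most $j$ in the inputs. Each coordinate of $G_n$ thus has degree at most $D$. It has an arithmetic circuit of size $O(n^2)$, with a constant depending on $D$ and the architecture, and so of size at most $n^3$ for large $n$.

Apply depth reduction to each of the $n$ coordinates. Express products, and the copying of values between layers, by $ab=\frac14((a+b)^2-(a-b)^2)$. The result is a network with square activation, $O(\log D)=O(\log(1/\epsilon))$ hidden layers, and at most $n^C$ neurons for large $n$. ∎
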